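# A Theoretical Study on Recovering the Task-ID from Within-Task Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Class incremental learning (CIL) factors into *within-task prediction* (WP) and *task-id prediction* (TP). One softmax head per task supplies WP, while TP usually comes from an out-of-distribution (OOD) detector, stored statistics or a memory buffer. This paper asks whether WP already determines TP. We consider classes assigned to tasks at random and heads that reproduce the WP of an arbitrary common model. The key result is a dichotomy for infinitely many classes. If the model gives a test instance the class probabilities $p_1,p_2,\dots$, then TP can be computed exactly from WP when $\sum_j(\log p_j)^{-2}=\infty$. When this sum is finite, no rule beats random guessing on all models with the same tail. For finitely many classes we give two parameter-free rules that use no stored data. The first nearly matches the cross-entropy of the common model when tasks are large. The second selects the head with the smallest sum of reciprocal logit gaps, and it attains the optimal error exponent, including the constant.

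## 1 Introduction

In CIL, tasks with disjoint sets of classes arrive one after another, and a test instance must be classified without its task-id. Kim et al. [1] wrote the probability of a class as a product of two factors.

**Within-task prediction** (WP) is the probability of the class given its task.

**Task-id prediction** (TP) is the probability of that task.

They showed that a model has small cross-entropy exactly when both factors do, and they related TP to OOD detection. Their methods protect one head per task from forgetting, train each head with an OOD technique, and optionally calibrate the heads on a memory buffer.

The two factors appear to carry separate information. Adding a constant to all logits of one head leaves WP unchanged and can move the probability of that task anywhere. However, CIL benchmarks are often built by shuffling the classes before dividing them into tasks [2]. This leads to our question: *when the split is random, is TP a function of WP?*

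This paper answers the question for heads that reproduce the WP of a common model. The intuition is that each task receives a random sample from the same list of logits. The unlikely classes therefore look statistically alike in every head, and matching them reveals the unknown constants. The difficulty is that the list is unknown and changes with the test instance.

We prove that a class whose logit lies a distance $g$ below the top contributes information of order $1/g^2$. The sum of these contributions controls the cross-entropy of the recovered TP (Theorem 1) and gives the optimal exponent for the task-id error (Theorems 2 and 3). With infinitely many classes, its divergence is *necessary and sufficient* for recovery (Theorem 4).

## 2 Related Work

The learnability theorem that followed [1] assumes that OOD detection is learnable [3]. Khademi Nori and Kim [4] showed, under an incompatibility assumption, that minimizing the within-task losses does not minimize the joint loss. Their theorem concerns the trained model as it stands, whereas we decode its outputs.

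Two recent positive results are the closest to ours. The first [5] bounds task confusion for Gaussian features when the classes of a task are close together relative to the distance between tasks. The second [6] corrects the offsets of regularized linear heads in a shared-covariance feature model, using statistics saved during training. Our bounds need no feature model or saved statistics, and we prove matching limits for task identification. Post-hoc routing from saved feature statistics is studied empirically in [7].

Several existing scores are functions of WP. They include the maximum softmax probability [8], its temperature-scaled form [9], the entropy [10], and the mean logit gap of LogitGap [11]. The observation that non-maximal logits carry OOD information is central to [11]. Normalizing a score by the scores of other classes on the same input is known in speaker verification as T-norm [12]. To our knowledge, no earlier work determines what the best function of WP can achieve.

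Our tools are classical. Square summability governs whether a random sequence can be told apart from its translate [13, 14]. Pairing a score with a least favorable distribution follows Huber [15], and in our case that distribution nearly attains equality in Hardy's inequality [16].

## 3 Task-ID Prediction from Within-Task Prediction

This section first states the setting. It then recovers the TP probabilities, derives a task-id score, and shows that the score is optimal. It ends with the necessary and sufficient condition.

### 3.1 Problem Setting

There are $C=mT$ classes, with $m,T\ge2$. Fix a test instance $x$. A *reference model* is a vector $p$ of positive class probabilities for $x$, such as the output of a jointly trained classifier. Write $\ell_j=-\log p_j$. For a split of the classes into tasks $Y_1,\dots,Y_T$, the TP and WP probabilities are

$$\pi_k=\sum_{j\in Y_k}p_j,\qquad w_j=p_j/\pi_k\quad(j\in Y_k).$$

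As in [1], a label $y\in Y_k$ has cross-entropies $H_{CIL}=-\log p_y$, $H_{WP}=-\log w_y$ and $H_{TP}=-\log\pi_k$.

**Assumption 1.** The split is uniformly random among those with $m$ classes per task, and is independent of $x$ and $p$.

**Assumption 2.** Head $k$ outputs $(w_j)_{j\in Y_k}$. Equivalently, its logits are $f_j=\log p_j+\beta_k$, where the unknown offset $\beta_k$ may depend on $x$ and on the split.

A *rule* is a measurable, possibly randomized function of the split and $w$. Probabilities are taken over the split and the rule's randomness, with $p$ fixed.

*Remark 1.* For a fixed split, every WP is compatible with every positive TP. All information about TP comes from Assumption 1.

*Remark 2.* Assumption 2 says that WP has been solved, including on instances from other tasks. Corollary 1 gives a setting where it follows from optimal training. Theorem 2 allows errors in the logits, and Theorem 4 allows unknown scales.

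### 3.2 WP Gives the TP Probabilities

For a candidate task probability $t\in(0,1]$, define

$$F_k(t)=\sum_{j\in Y_k}\frac1{-\log(t\,w_j)}.$$

At the true value, $F_k(\pi_k)=\sum_{j\in Y_k}1/\ell_j$, which has the same distribution for every task. The *balancing rule* chooses $\hat\pi$ so that

$$F_1(\hat\pi_1)=\dots=F_T(\hat\pi_T),\qquad\sum_k\hat\pi_k=1,\tag{1}$$

and predicts $\hat p_j=\hat\pi_kw_j$ for $j\in Y_k$. Each $F_k$ is continuous and strictly increasing, with limit $0$ at $0$. Hence Eq. 1 has exactly one solution, which can be found by bisection on the common value. Hats denote the cross-entropies of $\hat p$.

**Theorem 1.** *For any reference model and any $\delta>0$, let*

$$N(\delta)=\frac1T\sum_{j=1}^C\Big(\frac{\delta}{\ell_j+\delta}\Big)^2.$$

*With probability at least $1-T(T-1)e^{-N(\delta)/4}$, we have $\hat\pi_k\ge e^{-\delta}\pi_k$ for all $k$. On this event, for every label,*

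$$\hat H_{TP}\le H_{TP}+\delta,\qquad \hat H_{CIL}\le H_{CIL}+\delta.$$

Appendix A.1 contains the proof. The rule does not depend on $\delta$, and the theorem holds at each instance separately. Averaging over instances gives a guarantee for ordinary task-by-task training.

**Corollary 1.** *Let the classes be equally likely, with distributions $P_1,\dots,P_C$ and $\kappa=C^{-2}\sum_{i,j}\mathrm{KL}(P_i\|P_j)<\infty$. Let each head minimize the population cross-entropy of its own task over all measurable functions. If $m\ge32\log C$, the expected error of $\arg\max_j\hat p_j$ exceeds the Bayes error on all $C$ classes by at most*

$$12(\kappa+\log C)\sqrt{\frac{\log C}{m}}+\frac1{m^2}.$$

Appendix A.2 contains the proof. For example, if $\kappa=O(\log C)$, the excess error vanishes once $m\gg\log^3C$, although no head ever sees data from another task.

### 3.3 From WP to a Task-ID Score

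To reproduce the decision of the reference model, it suffices to find the task of its top class. Suppose that this class is unique. For the analysis, number the classes so that $p_1>p_2\ge\dots\ge p_C$. Define the gaps $g_j=\ell_j-\ell_1$, the margin $\Delta=g_2$, and

$$\Lambda(p)=\frac{m-1}{C-1}\sum_{j=2}^C\Big(\frac{\Delta}{g_j}\Big)^2.$$

Thus $\Lambda$ is the expected number of other classes in the task of class 1, with class $j$ counted with weight $(\Delta/g_j)^2$.

Let $j_k$ be a class with the largest logit in head $k$. The *reciprocal-gap rule* predicts $j_k$ for the task that minimizes

$$S_k=\sum_{j\in Y_k\setminus\{j_k\}}\frac1{f_{j_k}-f_j},\qquad\text{with }1/0=\infty.\tag{2}$$

Like an OOD score, $S_k$ is computed from one head alone.

**Theorem 2.** *Suppose $f_j=\log p_j+\beta_k+e_j$ for $j\in Y_k$, where $|e_j|\le\eta<\Delta/4$ and the errors may depend on the split. The reciprocal-gap rule fails to predict class 1 with probability at most*

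$$10(T-1)\exp\Big(-\Big(1-\frac{4\eta}{\Delta}\Big)^2\frac{\Lambda}{4}\Big).$$

*In particular, under Assumption 2 the bound is $10(T-1)e^{-\Lambda/4}$.*

Appendix A.3 contains the proof. The familiar scores have no such guarantee.

**Proposition 1.** *Fix $T$, a softmax temperature $\tau>0$ and $L>0$. There are $m$ and a model with $\Lambda\ge L$ and $p_1\ge0.99$ on which each of the following rules finds the task of class 1 with probability less than $1/T$: largest maximum softmax probability, smallest entropy, and largest mean logit gap over the whole head.*

Appendix A.4 contains the proof. For large $L$, these rules are worse than guessing on a model where Eq. 2 is almost always right.

### 3.4 Limits of Task-ID Prediction from WP

We now show that $\Lambda$ measures the difficulty of the problem itself. A rule *errs* on a model if it does not name the task of that model's top class. Let $\Phi$ be the standard normal distribution function.

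**Theorem 3.** *i) For every $T$ and $L>0$,*

$$\liminf_{m\to\infty}\ \inf_{\text{rules}}\ \sup_{p:\,\Lambda(p)\ge L}\Pr(\text{error})\ \ge\ \Big(1-\frac1T\Big)\Phi\big(-\sqrt{L/2}\big).$$

*ii) For every $m$, $T$, model $p$ and rule, there is a model $q$ on which the rule errs with probability at least $\frac18e^{-4\Lambda(p)}$. The model $q$ has the same margin as $p$, its top two classes are 1 and 2 in some order, and its gap at each $j\ge3$ lies in $[g_j,4g_j]$.*

Appendix A.5 contains the proof. Since $\log\Phi(-\sqrt{L/2})\sim-L/4$, part (i) shows that the constant $1/4$ in Theorem 2 is optimal for fixed $T$. This holds even among rules that inspect all heads jointly. Part (ii) shows that $\Lambda$ gives the right exponent, up to constants, around every individual model.

### 3.5 A Necessary and Sufficient Condition

Now let there be countably many classes, each assigned independently and uniformly to one of $T$ tasks. A rule tailored to one known model can simply output that model, so a converse has to concern a family of models. We say that $q$ has the *same tail* as $p$ if $\log q_j/\log p_j\to1$.

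**Theorem 4.** *i) There is a single rule that almost surely recovers $p$, and hence TP, from WP whenever*

$$\sum_j\frac1{(\log p_j)^2}=\infty.\tag{3}$$

*It does so even from logits $f_j=\alpha_k\log p_j+\beta_k$, where $\alpha_1=1$ and the other scales $\alpha_k>0$ and all offsets $\beta_k$ are unknown.*

*ii) Suppose the sum is finite. For every rule and every $\epsilon>0$, there is a model $q$ with the same tail as $p$ and $\max_jq_j\ge1-\epsilon$ on which the rule names the task of the top class with probability at most $1/T+\epsilon$.*

Appendix A.6 contains the proof. Condition (3) depends only on the tail. On each family of models sharing a tail, WP therefore either determines TP exactly or has no worst-case advantage over guessing. For example, $p_j\propto\exp(-j^a)$ with $a>0$ is in the first case exactly when $a\le1/2$. Power laws are in the first case, and geometric tails are in the second.

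## 4 Implications for CIL Methods and Future Research

**Implication for output calibration.** The calibrated methods of [1] fit a scale and an offset for each head on a memory buffer. In the setting of Theorem 4(i), these quantities are identified, relative to the first head, from one unlabeled test instance. They may even vary between instances, which a fixed calibration cannot accommodate.

**Implication for training.** Classes of negligible total probability can contribute almost all of $\Lambda$. A training method can therefore damage TP by distorting their logits while barely changing the within-task loss. The results give a reason to learn and preserve small logits accurately.

**Limitation and future work.** This study is theoretical and reports no experiments. Since $\Lambda\le m-1$, the guarantees concern tasks with many classes, and Theorem 2 is vacuous for $m\le10$. Heads trained on finite data may be far from Assumption 2 on other tasks' inputs, and we do not bound the sample size needed to approach it. Tasks grouped by meaning violate Assumption 1. Finally, Eq. 2 compares heads on one instance. We make no claim about its ability to detect classes outside all tasks.

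## 5 Conclusion

This paper studied whether the two factors of CIL carry separate information. For random splits and heads that agree with a common model, the answer is governed by the sum of inverse squared logit gaps. A simple score attains the optimal error exponent in this quantity. With infinitely many classes, divergence of the sum separates exact recovery of TP from guessing.

## Appendix A Proofs

### A.1 Proof of Theorem 1

Theorems 1 and 2 rest on one lemma. For $u\in[0,1]$, put

$$a(u)=1+\frac u2+\frac{u^2}8+\frac{u^3}{40},\qquad b(u)=1-\frac u2-\frac{3u^2}8-\frac{u^3}{40}.$$

Then $1/10\le b\le1\le a$ and $(a+b)/2=1-u^2/8$.

**Lemma 1.** *Let $u_1,\dots,u_M\in[0,1]$. For index sets $A,B$, let $W(A,B)=\prod_{j\in A}a(u_j)\prod_{j\in B}b(u_j)$.*

*i) If $\sum_Au_j\ge\sum_Bu_j/(1-u_j)$, then $W(A,B)\ge1$.*

*ii) If $(A,B)$ is a uniformly random pair of disjoint $n$-element sets, then*

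$$\mathbb E\,W(A,B)\le\exp\Big(-\frac n{4M}\sum_ju_j^2\Big).$$

*Proof.* i) It suffices to show that $a(u)\ge e^{u/2}$ and $b(u)\ge e^{-z}$, where $z=u/(2(1-u))$.

The terms of degree at least three in $e^{u/2}$ sum to at most $u^3(e^{1/2}-13/8)\le u^3/40$. This gives the first inequality.

The second is trivial at $u=1$. For $u<1$, direct expansion gives

$$1+z+\frac{z^2}2=\frac{8-12u+5u^2}{8(1-u)^2},$$

$$(8-12u+5u^2)\,b(u)=8(1-u)^2+\frac{u^3(72-63u-5u^2)}{40}.$$

The last term is nonnegative, so $b(u)e^z\ge b(u)(1+z+z^2/2)\ge1$.

ii) Generate $(A,B)$ by drawing $n$ disjoint pairs uniformly and using an independent fair coin in each pair to decide which element goes to $A$. A pair with values $u,v$ contributes the conditional expectation

$$\frac{a(u)b(v)+a(v)b(u)}2=\Big(1-\frac{u^2}8\Big)\Big(1-\frac{v^2}8\Big)-\frac{(a(u)-b(u))(a(v)-b(v))}4.$$

The subtracted term is nonnegative. Hence $\mathbb EW\le\mathbb E\prod_{j\in A\cup B}(1-u_j^2/8)$.

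Maclaurin's inequality [16] states that the average product of $r$ out of $M$ nonnegative numbers is at most the $r$th power of their mean. With $r=2n$,

$$\mathbb EW\le\Big(1-\frac1{8M}\sum_ju_j^2\Big)^{2n}\le\exp\Big(-\frac n{4M}\sum_ju_j^2\Big).\qquad\square$$

*Proof of Theorem 1.* Suppose $\hat\pi_k<e^{-\delta}\pi_k$. Both vectors sum to one, so $\hat\pi_l>\pi_l$ for some $l\ne k$. By monotonicity and Eq. 1,

$$\sum_{j\in Y_k}\frac1{\ell_j+\delta}=F_k(e^{-\delta}\pi_k)>F_k(\hat\pi_k)=F_l(\hat\pi_l)>F_l(\pi_l)=\sum_{j\in Y_l}\frac1{\ell_j}.$$

Set $u_j=\delta/(\ell_j+\delta)$, so that $u_j/(1-u_j)=\delta/\ell_j$. Lemma 1(i) gives $W(Y_k,Y_l)\ge1$.

For fixed $k\ne l$, Markov's inequality and Lemma 1(ii) with $n=m$ and $M=C$ bound the probability of this event by $e^{-N(\delta)/4}$. A union bound over ordered pairs proves the first claim. The cross-entropy bounds follow because $\hat p_j/p_j=\hat\pi_k/\pi_k$ for $j\in Y_k$. $\square$

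### A.2 Proof of Corollary 1

Since $\kappa<\infty$, the class distributions are mutually absolutely continuous. Let $p(x)$ be the Bayes posterior, which is positive almost everywhere. The minimizer for task $k$ equals the posterior conditioned on $Y_k$ almost everywhere under that task, and hence under every class. Thus Assumption 2 holds.

Let $\bar\ell(x)=C^{-1}\sum_j\ell_j(x)$. For a random labeled example $(x,y)$ we have $\ell_j=\ell_y+\log(dP_y/dP_j)$. Therefore

$$\mathbb E\bar\ell=\mathbb E\ell_y+\kappa\le\log C+\kappa,$$

because $\mathbb E\ell_y$ is a conditional entropy.

Put $r=\sqrt{8\log C/m}\le1/2$. Fix $x$ and take $\delta=2r\bar\ell(x)$. Jensen's inequality gives

$$N(\delta)\ge m\Big(\frac{\delta}{\bar\ell+\delta}\Big)^2\ge mr^2=8\log C.$$

The event in Theorem 1 therefore fails with probability at most $T^2/C^2=m^{-2}$.

On that event, $\sum_j(p_j-\hat p_j)_+\le1-e^{-\delta}\le\delta$, so $\|p-\hat p\|_1\le2\delta$. If $\hat\jmath$ maximizes $\hat p$, the excess error at $x$ is $\max_jp_j-p_{\hat\jmath}\le\|p-\hat p\|_1$. Averaging gives at most $4r(\kappa+\log C)+m^{-2}$, and $4\sqrt8<12$. $\square$

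### A.3 Proof of Theorem 2

Condition on the index $k_0$ of the task containing class 1. Put $A=Y_{k_0}\setminus\{1\}$, $\Delta'=\Delta-4\eta$, and

$$u_j=\frac{\Delta'}{g_j-2\eta}\in(0,1]\qquad(j\ge2).$$

For $j\in A$ we have $f_1-f_j\ge g_j-2\eta>0$. Hence $j_{k_0}=1$ and $\Delta'S_{k_0}\le\sum_Au_j$.

Fix $k\ne k_0$. Since $g_{j_k}\ge\Delta$, every $j\in Y_k$ satisfies

$$0\le f_{j_k}-f_j\le g_j-\Delta+2\eta=(g_j-2\eta)-\Delta'.$$

Hence $\Delta'S_k\ge\sum_{j\in Y_k\setminus\{j_k\}}u_j/(1-u_j)$. By Lemma 1(i), $S_k\le S_{k_0}$ implies $W(A,Y_k\setminus\{j_k\})\ge1$.

Let $B$ be $Y_k$ with a uniformly random element removed. Since $1/10\le b\le1$,

$$W(A,Y_k\setminus\{j_k\})\le10\,W(A,Y_k)\le10\,W(A,B).$$

The pair $(A,B)$ is uniform among disjoint $(m-1)$-element subsets of $\{2,\dots,C\}$. Markov's inequality and Lemma 1(ii) give

$$\Pr(S_k\le S_{k_0})\le10\exp\Big(-\frac{m-1}{4(C-1)}\sum_{j\ge2}u_j^2\Big).$$

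Use $u_j\ge\Delta'/g_j$ and sum over $k\ne k_0$. $\square$

### A.4 Proof of Proposition 1

Fix an integer $r\ge2T$ and let the integer $K$ tend to infinity. Take $m=K^{3r}$ and

$$g_j=K^j\ \ (2\le j\le r),\qquad g_j=K^{r+1}\ \ (r<j<C),\qquad g_C=K^{6r}.$$

Then $\Lambda\ge(1-o(1))K^r\to\infty$ and $p_1\ge(1+Ce^{-K})^{-1}\to1$.

For large $K$, the largest mean gap belongs to the task of class $C$. That task contains class 1 with probability $(m-1)/(C-1)<1/T$.

For the other two rules, suppose that every task contains at least two of the first $r$ classes. Let $s_k$ be the second smallest index in $Y_k$, and put

$$z_k=\sum_{j\in Y_k\setminus\{j_k\}}e^{-(f_{j_k}-f_j)/\tau}.$$

Since $\log m=O(\log K)$, we have $\log z_k=-(1+o(1))K^{s_k}/\tau$. The maximum softmax probability is $1/(1+z_k)$. The entropy lies between $\log(1+z_k)$ and $t\log(em/t)$, where $t=z_k/(1+z_k)$, so its logarithm is $(1+o(1))\log z_k$. For large $K$, both rules therefore select the task with the largest $s_k$.

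As $K\to\infty$, the tasks of the first $r$ classes become independent and uniform. Letting $r\to\infty$ afterwards, the supposition holds with probability tending to one. The success probability then tends to the probability that the task of class 1 is the last to receive a second class.

Generate the assignments of classes $2,3,\dots$ by $T$ independent unit-rate Poisson processes. The task of class 1 needs one arrival and every other task needs two. The limit is therefore

$$\int_0^\infty e^{-t}\big(1-(1+t)e^{-t}\big)^{T-1}dt<\int_0^\infty e^{-t}(1-e^{-t})^{T-1}dt=\frac1T.$$

Choose $r$ and then $K$ large enough. $\square$

### A.5 Proof of Theorem 3

Write $\rho(P,Q)=\int\sqrt{dP\,dQ}$ for the Hellinger affinity. We use two standard facts.

- The affinity is multiplicative over finite or countable products [13]. Moreover, $\int\min(dP,dQ)\ge\rho^2/2$ and $\mathrm{TV}(P,Q)\le\sqrt{1-\rho^2}$ [17, Section 2.4].
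- Let $\phi\ge0$ be smooth and compactly supported, with $\int\phi^2=1$ and $I=4\int\phi'^2$. For $n$ independent draws from $\phi^2$, the log-likelihood ratio of a shift by $\pm h/\sqrt n$ converges in law to $\mathcal N(-h^2I/2,\,h^2I)$ [18, Theorem 7.2 and Lemma 7.6].

**Lemma 2.** *Let $U$ have density $\frac23\sin^2(\pi t/3)$ on $[0,3]$. For $\sigma>0$, the laws of $\sigma U$ and $\sigma U+s$ have affinity at least $1-\frac{\pi^2}{18}(s/\sigma)^2$. If $|s|\le\sigma$, this is at least $e^{-(s/\sigma)^2}$.*

*Proof.* The square root $\phi$ of the density is absolutely continuous on $\mathbb R$, with $\|\phi'\|_2^2=\pi^2/9$. For $u=s/\sigma$, the affinity is

$$1-\tfrac12\|\phi-\phi(\cdot-u)\|_2^2\ge1-\tfrac12u^2\|\phi'\|_2^2.$$

The last claim follows from $e^{-y}\le1-(1-1/e)y$ on $[0,1]$ and $\pi^2/18<1-1/e$. $\square$

*Proof of Theorem 3.* Both parts use a random model. Choose $\theta\in\{1,2\}$ uniformly. Give class $\theta$ the logit $0$, class $3-\theta$ the logit $-\Delta$, and each class $j\ge3$ the logit $-G_j$. The variables $G_j\ge\Delta$ are independent of each other and of $\theta$.

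Classes 1 and 2 lie in different tasks with probability $(C-m)/(C-1)\ge1-1/T$. Condition on such a split, and let $A$ and $B$ be the remaining classes of their two tasks. The WP of these tasks is equivalent to the logit differences from class 1 and from class 2, respectively. These differences are

$$(G_A,\ G_B-\Delta)\ \text{ if }\theta=1,\qquad(G_A-\Delta,\ G_B)\ \text{ if }\theta=2.$$

Call their laws $Q_1$ and $Q_2$. The other heads are independent of $\theta$ and of these differences. Every rule therefore has conditional error at least

$$\tfrac12\int\min(dQ_1,dQ_2).\tag{4}$$

i) Let the $G_j$ have density $\phi^2$, where $\phi(t)=\sqrt t\,\chi(\log t)$ for $t>0$. Here $\chi\ge0$ is smooth, compactly supported and scaled so that $\int\phi^2=1$. A change of variables gives

$$J:=\mathbb EG_j^{-2}=\int\chi^2,\qquad I=\int(\chi+2\chi')^2=\int\chi^2+4\int\chi'^2.$$

By stretching $\chi$ and renormalizing, we can make $I/J$ arbitrarily close to one.

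Take $h=\sqrt{L/J}$ and $\Delta=h/\sqrt{m-1}$. For large $m$, all $G_j$ exceed $\Delta$. By the law of large numbers,

$$\Lambda=\frac{m-1}{C-1}+\frac{h^2}{C-1}\sum_{j\ge3}G_j^{-2}\ \longrightarrow\ \frac1T+L$$

in probability. Thus models with $\Lambda<L$ have probability $o(1)$.

Apply the second standard fact to $A$ and to $B$. Under $Q_1$, $\log(dQ_2/dQ_1)$ converges in law to $Z\sim\mathcal N(-h^2I,2h^2I)$. So (4) converges to

$$\tfrac12\,\mathbb E\min(1,e^Z)=\Phi\big(-h\sqrt{I/2}\big)=\Phi\big(-\sqrt{LI/(2J)}\big).$$

The worst-case error over models with $\Lambda\ge L$ is at least the average error minus $o(1)$. Letting $I/J\to1$ proves (i).

ii) Keep the margin of $p$ and take $G_j=g_j(1+U_j)$, with independent $U_j$ as in Lemma 2. Put $u_j=\Delta/g_j\le1$. By that lemma and the first standard fact, (4) is at least

$$\tfrac14\exp\Big(-2\sum_{j\in A\cup B}u_j^2\Big).$$

The set $A\cup B$ is a uniform $2(m-1)$-element subset of $\{3,\dots,C\}$. Since $u_2=1$ is the largest of the $u_j$,

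$$\mathbb E\sum_{j\in A\cup B}u_j^2=\frac{2(m-1)}{C-2}\sum_{j\ge3}u_j^2\le2\Lambda(p).$$

Jensen's inequality and $1-1/T\ge1/2$ give an average error of at least $\frac18e^{-4\Lambda(p)}$. Some realization $q$ has at least this error. $\square$

### A.6 Proof of Theorem 4

For $R\ge1$, define the nonincreasing function

$$\psi_R(z)=\Big(\frac1{\max(z,1)}-\frac1R\Big)_+\in[0,1].$$

**Lemma 3.** *Let $z_j\to\infty$ be a fixed sequence with $\sum_j\max(z_j,1)^{-2}=\infty$. Almost surely, for all tasks $k\ne l$ and all rationals $c<c'$,*

$$\sum_{j\in Y_k}\psi_R(z_j+c)-\sum_{j\in Y_l}\psi_R(z_j+c')\to+\infty\qquad(R\to\infty).\tag{5}$$

*Proof.* It suffices to fix $k,l,c,c'$. Order the $z_j$ increasingly, and put $d=c'-c$ and $V(R)=\sum_j\psi_R(z_j+c)^2$. The function $V$ is finite, continuous and nondecreasing, with $V(1)=0$ and $V(R)\to\infty$.

For $z\ge1$ we have

$$\psi_R(z)-\psi_R(z+d)\ge\frac d{1+d}\,\psi_R(z)^2.$$

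Indeed, the left side equals $d/(z(z+d))$ if $z+d\le R$, and equals $\psi_R(z)$ otherwise. Only finitely many $j$ have $z_j+c<1$. The mean of the difference in (5) is therefore at least $\frac d{(1+d)T}V(R)-O(1)$.

It remains to show that each sum in (5) differs from its mean by $o(V(R))$. Let $\xi_j=\mathbf 1\{j\in Y_k\}-1/T$. Let $R_i$ be the least $R$ with $V(R)=2^i$, and set

$$Z_i=\max_n\Big|\sum_{j\le n}\xi_j\psi_{R_i}(z_j+c)\Big|.$$

Kolmogorov's maximal inequality gives $\Pr(Z_i>2^{3i/4})\le2^{-i/2}$. By Borel–Cantelli, almost surely $Z_i\le2^{3i/4}$ for all large $i$.

For $R_{i-1}\le R\le R_i$, the ratio $\psi_R/\psi_{R_i}$ is nonincreasing and lies in $[0,1]$ wherever its denominator is positive. For large $i$, summation by parts then gives

$$\Big|\sum_j\xi_j\psi_R(z_j+c)\Big|\le Z_i\le(2V(R))^{3/4}.$$

The same argument, with the same $R_i$, applies to the second sum because $\psi_R(z_j+c')\le\psi_R(z_j+c)$. $\square$

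*Proof of Theorem 4.* i) Work on the event of Lemma 3. Suppose we observe numbers $y_j=z_j+c_k+o(1)$ as $j\to\infty$ in $Y_k$, with unknown constants $c_k$. We claim that, for $k\ne1$,

$$c_k-c_1=\sup\Big\{s\in\mathbb Q:\ \sum_{j\in Y_1}\psi_R(y_j)-\sum_{j\in Y_k}\psi_R(y_j-s)\to+\infty\Big\}.\tag{6}$$

If $s<c_k-c_1$, choose rationals with $c_1<c<c'<c_k-s$. Apart from finitely many indices, $y_j\le z_j+c$ on $Y_1$ and $y_j-s\ge z_j+c'$ on $Y_k$. The difference in (6) then tends to $+\infty$ by (5). If $s>c_k-c_1$, exchanging the two tasks shows that it tends to $-\infty$. This proves the claim. The right side of (6) uses only the observations.

We apply (6) twice, noting that $\ell_j\to\infty$. First take

$$y_j=\log\max(-f_j,1)=\log\ell_j+\log\alpha_k+o(1).$$

The sequence $z_j=\log\ell_j\le\ell_j$ satisfies the hypothesis of Lemma 3 by (3). Since $\alpha_1=1$, this recovers every $\alpha_k$.

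Next take $y_j=-f_j/\alpha_k=\ell_j-\beta_k/\alpha_k$ and $z_j=\ell_j$. This recovers all $\ell_j$ up to one common constant, which is fixed by $\sum_jp_j=1$.

ii) Choose positive $\epsilon_j\to0$ with $\sum_j(\epsilon_j\ell_j)^{-2}<\infty$, for example $\epsilon_j=(\sum_{i\ge j}\ell_i^{-2})^{1/4}$. For an integer $r$ and reals $s,D>0$, put $\sigma_j=D+\epsilon_j\ell_j$. Dominated convergence gives $\sum_j\sigma_j^{-2}\to0$ as $D\to\infty$.

Define a random model $q_j\propto e^{v_j}$ by

$$v_j=-sE_j\quad(j\le r),\qquad v_j=-\ell_j-D-\sigma_jU_j\quad(j>r).$$

Here the $E_j$ are standard exponentials, the $U_j$ are as in Lemma 2, and all are independent. Every realization has $\sum_{j>r}e^{v_j}\le e^{-D}$ and the same tail as $p$.

Condition on the split. Write $k(j)$ for the task of class $j$. Let $r_k$ be the number of classes $j\le r$ in task $k$, and let $t_k$ be their largest logit, with $t_k=0$ if $r_k=0$. Let $k^*$ be the task of the best class among the first $r$. It is determined by $(t_k)$ and equals $k$ with probability $r_k/r$.

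WP is a function of the two sequences

$$X=(v_j-t_{k(j)})_{j\le r},\qquad X'=(v_j-t_{k(j)})_{j>r}.$$

By the memoryless property of the exponential distribution, $X$ is independent of $(t_k)$. If $X'$ were replaced by $(v_j)_{j>r}$, the whole observation would be independent of $k^*$. Any rule would then find $k^*$ with probability at most $\max_kr_k/r$.

Given $v_1,\dots,v_r$, Lemma 2 and multiplicativity show that the laws of $X'$ and $(v_j)_{j>r}$ have affinity at least

$$1-\frac{\pi^2}{18}\Big(\max_{j\le r}v_j^2\Big)\sum_{j>r}\sigma_j^{-2}.$$

This tends to one as $D\to\infty$, so the total variation distance tends to zero. Averaging, and using dominated convergence with $r$ and $s$ fixed,

$$\Pr(\text{the rule names }k^*)\le\mathbb E\max_kr_k/r+o(1)\qquad(D\to\infty).$$

Fix $\zeta\in(0,1/4)$ and choose the parameters in the following order.

1. Choose $r$ so that $\mathbb E\max_kr_k/r\le1/T+\zeta$, using the law of large numbers.
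2. Choose $s$ so that, with probability at least $1-\zeta$, the best of the first $r$ classes holds more than a $1-\zeta$ share of their total mass.
3. Choose $D$ so that the $o(1)$ term is at most $\zeta$ and the event $\max_{j\le r}q_j\ge1-\zeta$ has probability at least $1-2\zeta$.

On this last event, $k^*$ is the task of the top class of $q$. Some realization in the event therefore has success probability at most $(1/T+2\zeta)/(1-2\zeta)$. Taking $\zeta$ small enough completes the proof. $\square$
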